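# CONDITIONAL INDEPENDENCE IMPLICATION FOR ARBITRARY RANDOM VARIABLES IS Π¹₁-COMPLETE

Claude

*Autonomous unpublished manuscript*

**Abstract** The facial deductive mechanism derives inference rules for conditional independence that are sound for measures with finite multiinformation. This paper asks which rules are sound for all probability measures. The set of such rules is shown to be $\Pi^1_1$-complete. It remains so when only facial rules are considered and the premises are a fixed number of Bayesian networks. Hence no algorithm enumerates the sound rules, and none enumerates the unsound ones. Moreover, some conditional independence structure of finitely many real random variables is induced by no computable distribution, nor even by a hyperarithmetical one. The measures constructed have infinite multiinformation and no joint density.

INDEX TERMS: Conditional independence, facial implication, Bayesian network, analytical hierarchy.

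## PREFACE

The theory of faces and imsets was meant to give a deductive mechanism for conditional independence (CI) that matches probability exactly and runs on a computer. Its third part [Studený, 1995] shows how to combine Bayesian networks and how to verify inference rules. It also records that the mechanism misses some true rules. The rules it does derive are sound for discrete measures and, more generally, for measures with finite multiinformation [Studený, 2005].

For finite-valued variables, CI implication is undecidable [Kühne and Yashfe, 2022; Li, 2023], already when the premises are two Bayesian networks [Li, 2024]. The false implications can nevertheless be enumerated, so the problem lies in $\Pi^0_1$ [Abo Khamis et al., 2020]. The analogous problem for possibly infinite databases is undecidable too [Herrmann, 1995]. There the true implications can be enumerated, because they are first-order consequences.

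One might hope that CI for arbitrary random variables behaves like one of these two problems. We show that it is as hard as deciding whether a computable tree is well founded. I know of no earlier result placing a CI implication problem outside the arithmetical hierarchy.

Several tools are borrowed. Groups were recovered from finite-valued variables by Matúš [1999]. The coding of linear operators by von Staudt's constructions is used in the undecidability proofs just cited. Section 4 follows the idea of Li [2024] of imposing functional dependences on a statistic shared by copies of a variable. The conjunction and disjunction of two bits in §3.2 form a classical example, cf. [Matúš and Studený, 1995].

The new ingredient is a way of expressing *finiteness without a bound*. CI-statements can force a function on a compact group to be quadratic, and a measurable binary quadratic function has finite rank. This makes a prescribed linear operator locally finite, which suffices to guess infinitely many natural numbers.

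Section 1 states the results and Sections 2–4 contain the reduction. Appendix A recovers a compact group from seven random variables. Appendix B proves the upper bound.

## NOTATION

Script letters denote sub-σ-algebras of a probability space, taken modulo null sets. We write $\mathcal A\le\mathcal B$ for inclusion, $\mathcal{AB}$ for the join and $\mathcal A\wedge\mathcal B$ for the intersection. The statement $\mathcal A\perp\mathcal B\mid\mathcal C$ means that $P(E\mid\mathcal{BC})=P(E\mid\mathcal C)$ for all $E\in\mathcal A$. A random variable is identified with the σ-algebra it generates.

FACT A
(i) $\mathcal A\le\mathcal C$ iff $\mathcal A\perp\mathcal A\mid\mathcal C$. Hence $\mathcal A\perp\mathcal B\mid\mathcal C$ implies $\mathcal A\wedge\mathcal B\le\mathcal C$.
(ii) If $\mathcal D\le\mathcal A$ and $\mathcal A\perp\mathcal B$, then $\mathcal A\wedge\mathcal{DB}=\mathcal D$.

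Part (ii) holds because $P(E\mid\mathcal{DB})=P(E\mid\mathcal D)$ for $E\in\mathcal A$.

For a set function $h$ put $h(A;B\mid C)=h(A\cup C)+h(B\cup C)-h(A\cup B\cup C)-h(C)$. A *polymatroid* is a nondecreasing submodular set function vanishing at $\emptyset$.

All vector spaces, apart from $L^2$ spaces, are over the two-element field $\mathbb F_2$.

A set of integers is $\Sigma^1_1$ if it is defined by an arithmetical formula preceded by an existential quantifier over sets of integers. Complements of such sets are $\Pi^1_1$. Sets in both classes are *hyperarithmetical*; they include all arithmetical sets. Completeness refers to computable many-one reductions. A $\Pi^1_1$-complete set is not $\Sigma^1_1$ [Rogers, 1967, Ch. 16].

## 1 STATEMENT OF RESULTS

DEFINITION 1.1 (rule, universal validity, facial rule)
A *rule* consists of a finite set $N$, a finite list of triplets $\langle A,B\mid C\rangle$ of pairwise disjoint subsets of $N$ (the premises), and one more such triplet (the conclusion). It is *universally valid* if every family of random variables indexed by $N$, with values in any measurable spaces, that satisfies the premises also satisfies the conclusion. It is *facial* if every submodular function $h$ with $h(A;B\mid C)=0$ for all premises satisfies this equality for the conclusion.

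The last condition is the dual form of facial implication. It is equivalent to the requirement that a multiple of the sum of the imsets of the premises, minus the imset of the conclusion, be structural [Studený, 1995, Example 3.2]. It is decidable by linear programming.

A Bayesian network is a directed acyclic graph (DAG). It stands for its input list: in an order compatible with the arcs, each node is independent of its other predecessors given its parents. All d-separation statements follow from this list by the semigraphoid rules [Verma and Pearl, 1990]. These rules hold both for σ-algebras and for submodular functions.

EXAMPLE 1.1 (a facial rule outside its domain)
Example 3.6 of [Studený, 1995] combines two networks and obtains, in particular, the facial rule
$$3\perp4\mid12,\quad 1\perp3,\quad 1\perp2\mid34,\quad 2\perp4\quad\Longrightarrow\quad1\perp3\mid24 .$$
Let $\xi,\eta$ be independent and uniform on $\mathbb R/\mathbb Z$, and take the four variables $\eta,\ \xi,\ \xi+\eta,\ \xi+2\eta$. They are pairwise independent, and each of the pairs 12 and 34 determines all of them. So the premises hold. Given the pair 24, there are two equally likely values of $\eta$, and each of the variables 1 and 3 reveals which one occurred. So the conclusion fails.

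Thus some facial rules must be discarded when all measures are admitted. The main result says how hard it is to tell which.

THEOREM 1.1
(a) The set of universally valid rules is $\Pi^1_1$-complete. The same set is obtained if only real-valued variables are admitted.

(b) There is an absolute constant $k$ for which the following problem is $\Pi^1_1$-complete. Given DAGs $G_1,\dots,G_k,G_0$ on a common set of nodes such that $G_1,\dots,G_k$ facially imply $G_0$, decide whether every family of random variables satisfying $G_1,\dots,G_k$ satisfies $G_0$.

CONSEQUENCE 1.1 Suppose a deductive mechanism is sound for all probability measures and its derivable rules form a hyperarithmetical (for instance, recursively enumerable) set. Then it misses some rule that is both facial and universally valid.

CONSEQUENCE 1.2 For some finite $N$ there is a CI-structure induced by a probability measure on $\mathbb R^N$, but by no such measure whose distribution function is hyperarithmetical on rational arguments.

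## 2 FROM PROGRAMS TO TENSORS

### 2.1 Locally Finite Operators

A *program* has finitely many states and $d\ge2$ counters $n_1,\dots,n_d$ with nonnegative integer values. Each state $q$ carries an instruction of one of four types:

1. add 1 to $n_i$ and go to $q'$;
2. if $n_i=0$ go to $q'$, otherwise subtract 1 from $n_i$ and go to $q''$;
3. give $n_1$ an arbitrary value and go to $q'$;
4. stop.

The third type is the random assignment studied in [Apt and Plotkin, 1986].

By Kleene's normal form there is a uniformly computable sequence of trees $T_\nu$ of finite sequences of natural numbers such that
$$H=\{\nu;\ T_\nu\text{ has an infinite branch}\}$$
is $\Sigma^1_1$-complete [Rogers, 1967, Ch. 16]. Instructions of the first two types suffice for all computable functions [Minsky, 1967]. We can therefore fix one program with the following behaviour. It starts in a state $q_0$ with $n_2=\nu$ and the other counters zero. It repeatedly guesses a number, appends it to a stored sequence, and stops if the sequence has left $T_\nu$. It has an infinite run iff $\nu\in H$.

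Let $R_\nu$ be the unital associative algebra with generators $a_i,b_i$ $(1\le i\le d)$, $g,z,S,v,v'$ and $u_q,s_q,s'_q$ ($q$ a state), and with the following relations. Here $e_i$ abbreviates $1+a_ib_i$.

- $b_ia_i=1$. The elements $a_i,b_i$ commute with $a_j,b_j$ for $i\ne j$, and $g$ commutes with $a_j,b_j$ for $j\ge2$.
- According to the type of the instruction at $q$,
$$u_q=b_iu_{q'}s_q,\qquad u_q=e_iu_{q'}s_q+a_iu_{q''}s'_q,\qquad u_q=gu_{q'}s_q,\qquad u_q=0.\tag{2.1}$$
- $z=e_1\cdots e_d$ and $S=b_1a_2$.
- $v\,z\,b_2^{\nu}\,u_{q_0}v'=1$.

Only the last relation depends on $\nu$, and it contains no sum. An operator is *locally finite* if every vector lies in a finite-dimensional invariant subspace.

LEMMA 2.1
a) If $R_\nu$ has a nonzero module on which $S$ is locally finite, then $\nu\in H$.
b) If $\nu\in H$, there is such a module of countably infinite dimension.

*Proof* a) Put $\pi_i^l=a_i^le_ib_i^l$. Since $e_ia_i=b_ie_i=0$, for fixed $i$ these are pairwise orthogonal idempotents, and
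$$\pi_i^lb_i=b_i\pi_i^{l+1},\qquad \pi_i^{l+1}a_i=a_i\pi_i^l,\qquad \pi_i^0a_i=0,\qquad \sum_{l<r}\pi_i^l=1+a_i^rb_i^r.\tag{2.2}$$
Put $\pi(n)=\prod_i\pi_i^{n_i}$. Call a configuration $(q,n)$ *live* if $\pi(n)u_q$ is a nonzero operator on the module. For the initial configuration $\pi(n)=a_2^\nu zb_2^\nu$. As $a_2$ is injective, the last relation shows that this configuration is live. It suffices to show that every live configuration $(q,n)$ has a live successor.

Type 4 cannot occur. For types 1 and 2, (2.1) and (2.2) express $\pi(n)u_q$ as a product containing the factor $\pi(\tilde n)u_{\tilde q}$, where $(\tilde q,\tilde n)$ is the successor. So the successor is live.

For type 3 put $\rho=\prod_{j\ge2}\pi_j^{n_j}$. Then $\pi(n)u_q=\pi_1^{n_1}g\rho u_{q'}s_q$, so the image of $\rho u_{q'}$ contains some $w\ne0$. The vector $S^lw=a_2^lb_1^lw$ lies in the image of $\pi_2^{n_2+l}$. Hence the nonzero vectors among the $S^lw$ are linearly independent. Local finiteness gives $S^rw=0$ for some $r$, and so $b_1^rw=0$. By (2.2), $\pi_1^lw\ne0$ for some $l<r$. The successor obtained by guessing $l$ is live.

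b) Take the space with basis $(n,l)$, where $n$ is a vector of counter values and $l\ge0$ is an integer. Let $a_i$ raise $n_i$ by one. Let $b_i$ lower it by one, giving the zero vector if $n_i=0$. Then $S$ is locally nilpotent. Fix a bijection $l\mapsto(l',l'')$ between nonnegative integers and their pairs, and put
$$g(n,l)=((l',n_2,\dots,n_d),l'').$$
Let $u_q$ be the coordinate projection onto the span of those $(n,l)$ for which an infinite run starts at $(q,n)$.

According to the type of $q$, the image of $u_q$ lies in
$$\operatorname{im}b_iu_{q'},\qquad \operatorname{im}e_iu_{q'}+\operatorname{im}a_iu_{q''},\qquad \operatorname{im}gu_{q'},\qquad 0 .$$
So $s_q,s'_q$ satisfying (2.1) can be chosen on the basis. Finally, $zb_2^\nu u_{q_0}$ has infinite rank because $\nu\in H$. Hence $v,v'$ exist. ∎

Local finiteness can be expressed by equations, provided a tensor product is allowed.

LEMMA 2.2 We have $\nu\in H$ iff there are an $R_\nu$-module $W$, operators $S',J$ and $t_r$ on $W$ (one for each generator $r$), and a nonzero linear map $\delta:W\to W\otimes W$ such that
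$$(S\otimes1)\delta=(1\otimes S')\delta,\qquad (r\otimes1)\delta=(1\otimes J)\delta t_r\quad\text{for all generators }r.\tag{2.3}$$
In that case $W$ can be taken of countably infinite dimension.

*Proof* For $\tau\in W\otimes W$ let $\operatorname{supp}\tau$ be the space of all $(1\otimes\varphi)\tau$, where $\varphi$ is a linear form on $W$. It is finite-dimensional. For every operator $\alpha$,
$$\operatorname{supp}(\alpha\otimes1)\tau=\alpha(\operatorname{supp}\tau),\qquad \operatorname{supp}(1\otimes\alpha)\tau\subseteq\operatorname{supp}\tau .$$
Under (2.3), each $\operatorname{supp}\delta(w)$ is therefore $S$-invariant, and the sum of these spaces is a nonzero submodule. Lemma 2.1a gives $\nu\in H$.

Conversely, take the countable module $W$ from Lemma 2.1b. Let $E_w$ be the finite-dimensional span of $w,Sw,S^2w,\dots$. The sum of dual spaces
$$V=\bigoplus_{(w,w')\in W\times W}E_w^*$$
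has countably infinite dimension, so we identify it with $W$. On the summand indexed by $(w,w')$ let $S'$ be the transpose of $S$, and put $J\varphi=\varphi(w)w'$.

Let $\tau_{w,w'}\in E_w\otimes E_w^*$ be the identity tensor, with its second factor in that summand. Then
$$(S\otimes1)\tau_{w,w'}=(1\otimes S')\tau_{w,w'},\qquad (1\otimes J)\tau_{w,w'}=w\otimes w'.$$
Let $\delta$ map $W$ linearly onto the span of these tensors. The first equation of (2.3) holds. The map $(1\otimes J)\delta$ is onto $W\otimes W$, so the operators $t_r$ exist. ∎

### 2.2 Tensor Systems

DEFINITION 2.1 (tensor system)
A *tensor system* has finitely many unknown subspaces, among them $M_0,M_1,M_2$, and finitely many conditions of three kinds:

- inclusions $U\subseteq U^1+\dots+U^r$, where $r\ge0$;
- intersections $U=U'\cap U''$;
- tensor conditions $(U_0;U_1,U_2)$, each accompanied by the inclusions $U_j\subseteq M_j$.

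The conditions must state that the sum $M=M_0+M_1+M_2$ is direct and contains all the unknowns. A *solution* consists of countable spaces satisfying the inclusions and intersections, and of a **nonzero** linear map $\Delta:M_0\to M_1\otimes M_2$ such that
$$\Delta(U_0)\subseteq U_1\otimes M_2+M_1\otimes U_2\quad\text{for every tensor condition.}\tag{2.4}$$

If $p_j$ is a linear map on $M_j$ with kernel $U_j$, then (2.4) says that $(p_1\otimes p_2)\Delta$ vanishes on $U_0$. The zero subspace and sums of unknowns can be named using inclusions only.

ASSERTION 2.1 From $\nu$ one can compute a tensor system $\Theta_\nu$ that has a solution iff $\nu\in H$. The number of its intersection conditions does not depend on $\nu$.

*Proof* The system is built in three steps.

I. *Coordinates.* Require $M=W_1\oplus\dots\oplus W_6$, with
$$M_1=W_1+W_2,\qquad M_2=W_3+W_4,\qquad M_0=W_5+W_6 .$$
For each $j\ge2$ require a common complement of $W_1$ and $W_j$ in $W_1+W_j$. This identifies $W_j$ with $W=W_1$; write $w_j$ for the copy of $w\in W$ in $W_j$. For use in §3.2, require also a common complement of $W_1$ and $W_2+W_3$ in their sum. It exists whenever $W$ has infinite dimension.

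II. *Operators.* For an operator $\alpha$ on $W$ put $\Gamma_{ij}(\alpha)=\{w_i+(\alpha w)_j;\ w\in W\}$. The identifying complements from step I are $\Gamma_{1j}(1)=\Gamma_{j1}(1)$. The complements of $W_2$ in $W_1+W_2$ are exactly the spaces $\Gamma_{12}(\alpha)$. Introduce one for each generator of $R_\nu$ and for each of $S',J,t_r$.

For distinct $i,j,l$, the space $\Gamma_{il}(\beta\alpha)$ is the only $\Gamma$ satisfying
$$\Gamma\subseteq\Gamma_{ij}(\alpha)+\Gamma_{jl}(\beta),\qquad \Gamma\subseteq W_i+W_l,\qquad W_i\subseteq\Gamma+W_l .\tag{2.5}$$
With $\alpha=1$ or $\beta=1$, this also moves an operator to any pair of indices. Further,
$$\Gamma_{ij}(\alpha+\beta)=\Big(\big[(\Gamma_{ij}(\alpha)+W_l)\cap(\Gamma_{il}(\beta)+W_j)\big]+\Gamma_{jl}(1)\Big)\cap(W_i+W_j).$$
Thus the relations of $R_\nu$ can be imposed. The relation depending on $\nu$ needs only inclusions, by (2.5).

III. *Tensors.* The map $\Delta$ has eight blocks $W\to W\otimes W$. Each can be made zero by a tensor condition formed from the spaces $W_j$. Do this for all blocks except
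$$\delta:W_5\to W_1\otimes W_3,\qquad \delta':W_6\to W_2\otimes W_4 .$$
The spaces $\Gamma_{12}(\alpha)$ and $\Gamma_{43}(\beta)$ are the kernels of $w_1+w'_2\mapsto\alpha w+w'$ and $w_3+w'_4\mapsto w+\beta w'$. So the tensor condition $(\Gamma_{56}(t);\Gamma_{12}(\alpha),\Gamma_{43}(\beta))$ says
$$(\alpha\otimes1)\delta=(1\otimes\beta)\delta't .$$
Impose it for $(\alpha,\beta,t)$ equal to $(1,1,1)$, to $(S,S',1)$, and to each $(r,J,t_r)$. These conditions say that $\delta=\delta'$ and that (2.3) holds. Lemma 2.2 completes the proof. ∎

## 3 FROM TENSORS TO CI-STATEMENTS

In this section the three sets of a triplet may overlap, and we speak of *generalized rules*. By Fact A(i), functional dependences $\mathcal A\le\mathcal C$ and equalities of joins are then available as premises.

### 3.1 Linear σ-Algebras

DEFINITION 3.1 (Fano premises)
The *lines* on seven variables $X_1,X_2,X_3,Y,Z_1,Z_2,Z_3$ are the sets $\{X_j,Y,Z_j\}$ for $j=1,2,3$ and
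$$\{X_1,X_2,X_3\},\quad\{Z_1,Z_2,X_3\},\quad\{Z_1,X_2,Z_3\},\quad\{X_1,Z_2,Z_3\}.$$
The *Fano premises* say that each variable on a line is a function of the other two, and that any three variables not forming a line are mutually independent. Write $\mathcal X,\mathcal Y,\mathcal Z$ for the σ-algebras of $X_1,Y,Z_1$.

ASSERTION 3.1 Suppose seven real variables satisfy the Fano premises. Then there are an at most countable set $I$ and independent uniform random elements $x,y$ of $K=\mathbb F_2^I$ with
$$\mathcal X=\sigma(x),\qquad\mathcal Y=\sigma(y),\qquad\mathcal Z=\sigma(x+y).$$

The proof is in Appendix A. Conversely, independent uniform $x,x',y$ give variables satisfying the premises: take $X_1=x$, $X_2=x'$, $X_3=x+x'$ and $Z_j=X_j+y$.

Let $M$ be the countable space of continuous linear forms on $K$. Then $K$ is the full dual of $M$. For a subspace $U\subseteq M$ put $[U]=\sigma(m(x);\ m\in U)$, and let $U^\circ\subseteq K$ be its annihilator. The characters $(-1)^m$, $m\in U$, form an orthonormal basis of $L^2([U])$. Consequently $U\mapsto[U]$ preserves and reflects inclusion, $[U][U']=[U+U']$, and
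$$[U]\perp[U']\mid[U'']\iff(U+U'')\cap(U'+U'')=U''.\tag{3.1}$$
In particular, $U=U'\cap U''$ is expressed by $[U]\le[U']$, $[U]\le[U'']$ and $[U']\perp[U'']\mid[U]$.

A σ-algebra $\mathcal D\le\mathcal X$ is *invariant* under $a\in K$ if translation by $a$ maps $\mathcal D$ onto itself. If $\mathcal D$ is invariant under all of $K$, then $L^2(\mathcal D)$ is spanned by the characters it contains. These form a group, so $\mathcal D=[U]$ for some $U$.

Let $\mathrm{Inv}(\mathcal D,\mathcal L)$ denote the following functional dependences, in which $\mathcal D'$ is a new variable:
$$\mathcal D'\le\mathcal{ZL},\qquad\mathcal D'\mathcal Y=\mathcal{DY}.$$

LEMMA 3.1 Let $\mathcal D\le\mathcal X$.
a) $\mathrm{Inv}(\mathcal D,[U])$ implies that $\mathcal D$ is invariant under $U^\circ$.
b) Suppose $\mathcal D=\sigma(\Phi(x))$, and $\Phi(x+a)=\Psi(\Phi(x),a)$ for all $x\in K$ and $a\in U^\circ$, where $\Phi,\Psi$ are Borel maps. Then $\mathrm{Inv}(\mathcal D,[U])$ holds for a suitable $\mathcal D'$.

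*Proof* a) For $a\in U^\circ$, the measure-preserving map $(x,y)\mapsto(x+a,y+a)$ fixes each event of $\mathcal Z[U]$, hence each event of $\mathcal D'$. It maps $\mathcal X$ and $\mathcal Y$ onto themselves. So it preserves $\mathcal X\wedge\mathcal D'\mathcal Y=\mathcal X\wedge\mathcal{DY}$, which is $\mathcal D$ by Fact A(ii).

b) A complement of $U$ in $M$ gives a continuous linear projection $p:K\to U^\circ$ such that $y+py$ is determined by the values $m(y)$, $m\in U$. Put $\mathcal D'=\sigma(\Phi(x+py))$. The element $x+py=(x+y)+(y+py)$ is $\mathcal Z[U]$-measurable. Moreover, $\Psi(\cdot,py)$ converts $\Phi(x)$ and $\Phi(x+py)$ into each other. ∎

### 3.2 The Rule

Enlarge $\Theta_\nu$ by the two vacuous tensor conditions $(M_0;0,M_2)$ and $(M_0;M_1,0)$. Add also six unknowns $F\subseteq M_0$ and $L,L_1,\dots,L_4\subseteq M$ with no further conditions. Solvability is unaffected.

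The generalized rule $\varrho_\nu$ has the seven Fano variables, a variable $\mathcal U$ for each unknown $U$, and the further variables named below. Write $\mathcal M'=\mathcal M_1\mathcal M_2$. The premises are as follows.

- **(P1)** The Fano premises.
- **(P2)** $\mathcal X=\mathcal M_0\mathcal M'$. For each unknown, $\mathcal U\le\mathcal X$ and $\mathrm{Inv}(\mathcal U,\text{trivial})$. The inclusions and intersections of the system, translated as in §3.1.
- **(P3)** $\mathcal Q\mathcal M'=\mathcal X$, $\ \mathcal Q\perp\mathcal M'$ and $\mathrm{Inv}(\mathcal Q,\mathcal M')$.
- **(P4)** $\mathcal Q_U\le\mathcal Q$ and $\mathcal Q_U\mathcal M'=\mathcal U\mathcal M'$, for $U=F$ and for each first entry $U$ of a tensor condition.
- **(P5)** $\mathrm{Inv}(\mathcal Q_{U_0}\mathcal U_1\mathcal U_2,\ \mathcal U_1\mathcal U_2)$ for each tensor condition $(U_0;U_1,U_2)$.
- **(P6)** With $\mathcal E=\mathcal Q_F\mathcal L$,
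$$\mathcal L_3\perp\mathcal L_4\mid\mathcal E,\qquad\mathcal L_1\perp\mathcal L_2\mid\mathcal L_3\mathcal E,\qquad\mathcal L_1\perp\mathcal L_2\mid\mathcal L_4\mathcal E .$$

The conclusion is $\mathcal L_1\perp\mathcal L_2\mid\mathcal E$.

By Assertion 2.1, the number of premises that are not functional dependences does not depend on $\nu$.

LEMMA 3.2 If $\varrho_\nu$ is not universally valid, then $\nu\in H$.

*Proof* By Lemma B.1 there is a real-valued counterexample. By Assertion 3.1, Lemma 3.1a and (P2), each $\mathcal U$ equals $[U]$ for a subspace $U\subseteq M$. These subspaces satisfy all inclusions and intersections, and $M=M_0\oplus M_1\oplus M_2$. Write accordingly $K=K_0\times K_1\times K_2$. It remains to construct $\Delta$.

I. *For each $m\in M_0$ there is an $\mathcal M'$-measurable function $f_m$ with values in $\mathbb F_2$ such that $q_m=m+f_m$ is $\mathcal Q$-measurable.*

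By (P3) and Lemma 3.1a, $L^2(\mathcal Q)$ is invariant under $K_0$. The orthogonal projection of $L^2(\mathcal X)$ onto $(-1)^mL^2(\mathcal M')$ is the average of the translations by $a\in K_0$ with weights $(-1)^{m(a)}$. Hence it maps $L^2(\mathcal Q)$ into itself.

This projection does not vanish on $L^2(\mathcal Q)$. Otherwise $(-1)^m$ would be orthogonal to all products of bounded $\mathcal Q$-measurable and $\mathcal M'$-measurable functions, contrary to $\mathcal{QM}'=\mathcal X$. So $L^2(\mathcal Q)$ contains $(-1)^m\varphi$ for some nonzero real $\varphi\in L^2(\mathcal M')$. The function $|\varphi|$ is measurable for two independent σ-algebras and is therefore constant. The sign of $\varphi$ gives $f_m$.

The same independence shows that $f_m+f_{m'}+f_{m+m'}$ is constant. For $U\subseteq M_0$, the σ-algebra $\sigma(q_m;\ m\in U)$ satisfies (P4). By Fact A(ii), any σ-algebra satisfying (P4) equals $\mathcal Q\wedge[U]\mathcal M'$. Hence
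$$\mathcal Q_U=\sigma(q_m;\ m\in U).$$

II. Put $\partial_af(x)=f(x+a)+f(x)$. *For each tensor condition $(U_0;U_1,U_2)$,*
$$\partial_a\partial_bf_m=0\ \text{ a.s.}\qquad\text{whenever } m\in U_0,\ \ a,b\in(U_1+U_2)^\circ.\tag{3.2}$$

By (P5) and Lemma 3.1a, $\partial_bq_m$ is $\mathcal Q_{U_0}[U_1+U_2]$-measurable. It equals $m(b)+\partial_bf_m$, so it is also $\mathcal M'$-measurable. Since $\mathcal Q_{U_0}\perp\mathcal M'$, Fact A(ii) shows that it is $[U_1+U_2]$-measurable. It is therefore annihilated by $\partial_a$.

III. *The tensor.* By the two vacuous conditions, $\partial_a\partial_bf_m=0$ whenever $a,b$ both lie in $K_1$ or both lie in $K_2$. Derivatives of $f_m$ along $K_0$ vanish. So for $a\in K_1$ and $b\in K_2$ the function $\partial_a\partial_bf_m$ is unchanged by every translation. It is thus almost surely a constant $\omega_m(a,b)$.

The identity $\partial_{a+a'}=\partial_a+\partial_{a'}+\partial_a\partial_{a'}$ shows that $\omega_m$ is bilinear. The translates of a measurable function depend continuously, in probability, on the translation. So $\omega_m$ is continuous. A continuous function from the compact space $K_1\times K_2$ to $\mathbb F_2$ depends on finitely many coordinates. Hence $\omega_m$ is an element of the *algebraic* tensor product $M_1\otimes M_2$.

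Put $\Delta(m)=\omega_m$. This map is linear by step I. By (3.2), for $m\in U_0$ the image of $\Delta(m)$ in $(M_1/U_1)\otimes(M_2/U_2)$ is zero. This is (2.4).

IV. $\Delta\ne0$.

Otherwise all second derivatives of each $f_m$ vanish. Then $\partial_af_m$ is a constant $\ell(a)$, additive and continuous in $a$. So $\ell\in M$, and $f_m+\ell$ is constant. It follows that $\mathcal E=[E]$ for a subspace $E\subseteq M$.

Let bars denote images in $M/E$. By (3.1) and (P6), $\bar L_1\cap\bar L_2$ lies in both $\bar L_3$ and $\bar L_4$, while $\bar L_3\cap\bar L_4=0$. So $\bar L_1\cap\bar L_2=0$, which is the conclusion of the rule. This contradicts the choice of the variables.

Thus $\Theta_\nu$ has a solution, and $\nu\in H$. ∎

LEMMA 3.3 If $\nu\in H$, then $\varrho_\nu$ is not universally valid.

*Proof* Take a solution of $\Theta_\nu$ and let $K$ be the dual of $M$. Choose $m_0\in M_0$ with $\Delta(m_0)\ne0$. Write
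$$\Delta(m_0)=\sum_{i=1}^r\alpha_i\otimes\beta_i$$
with linearly independent $\alpha_i\in M_1$ and linearly independent $\beta_i\in M_2$. Let $L$ be the span of all $\alpha_i,\beta_i$ with $i\ge2$, and put
$$F=L_1=\langle m_0\rangle,\qquad L_2=\langle m_0+\alpha_1+\beta_1\rangle,\qquad L_3=\langle\alpha_1\rangle,\qquad L_4=\langle\beta_1\rangle .$$

Take the Fano variables described after Assertion 3.1, and let $\mathcal U=[U]$. Regard $\alpha\otimes\beta$ as the function $\alpha(x)\beta(x)$ on $K$. For $m\in M_0$ put $q_m=m+\Delta(m)$, and let
$$\mathcal Q_U=\sigma(q_m;\ m\in U),\qquad\mathcal Q=\mathcal Q_{M_0}.$$
The family $(q_m)$ is the $K_0$-coordinate of $x$ shifted by a function of the other two coordinates. This gives (P1)–(P4), apart from the premises Inv.

All the premises Inv, including (P5), follow from Lemma 3.1b, as we now check. Under any translation a linear form changes by a constant. Under a translation from $K_0$ so does $q_m$. Finally, let $m\in U_0$ and $a\in(U_1+U_2)^\circ$. By (2.4), $\Delta(m)$ is a sum of terms $\alpha\beta$ with $\alpha\in U_1$ or $\beta\in U_2$. Translation by $a$ changes such a term by $\alpha(x)\beta(a)$ or by $\alpha(a)\beta(x)$, respectively. Hence $\partial_aq_m$ is a continuous function of $a$ and of the values at $x$ of the forms in $U_1+U_2$.

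The σ-algebra $\mathcal E$ is generated by $[L]$ and $m_0+\alpha_1\beta_1$. Given $\mathcal E$, the forms $\alpha_1,\beta_1$ are independent uniform bits. Up to known constants, $m_0$ is then their conjunction and $m_0+\alpha_1+\beta_1$ their disjunction. When either bit is fixed, one of these two functions is constant, so (P6) holds. But the conjunction and the disjunction are dependent, so the conclusion fails. ∎

LEMMA 3.4 If a polymatroid $h$ satisfies $h(A;B\mid C)=0$ for all premises of $\varrho_\nu$, it does so for the conclusion.

*Proof* The premises stating that $U$ is a common complement of $A$ and $B$ give
$$h(\mathcal U)+h(\mathcal A)=h(\mathcal{UA})=h(\mathcal{UB})=h(\mathcal U)+h(\mathcal B).$$
By step I of Assertion 2.1, all $h(\mathcal W_j)$ are therefore equal, and $h(\mathcal W_1)=h(\mathcal W_2\mathcal W_3)=2h(\mathcal W_1)$. So they are zero. By (P2), $h(\mathcal X)=0$ and $h(\mathcal L_1)=0$. The conclusion follows. ∎

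## 4 BAYESIAN NETWORKS AS PREMISES

It remains to remove the overlaps and to pack all functional dependences into five networks.

LEMMA 4.1 Suppose the premises of a generalized rule are functional dependences and $l$ other triplets. One can compute DAGs $G_1,\dots,G_{l+5}$ and $G_0$ on a common set of nodes, with $G_0$ equivalent to a single disjoint triplet, such that:

a) the rule is universally valid iff $G_1,\dots,G_{l+5}$ imply $G_0$ for all random variables;
b) if the rule holds for all polymatroids, then $G_1,\dots,G_{l+5}$ facially imply $G_0$.

*Proof* Let $N$ index the variables of the rule. Split the functional dependences so that each says that a single variable $i_p$ is a function of a set $A_p$. Number them by $p=4,\dots,r$. The nodes will be the *copies* $(i,p)$, where $i\in N$ and $1\le p\le r$. Write $A^p=A\times\{p\}$.

- For $p=1,2,3$, the graph $G_p$ is complete on $N^p$. Every other copy of $i$ has the single parent $(i,p)$.
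- The graph $G_4$ is complete on $N^1$. Its other arcs form the chains $(i,1)\to(i,3)\to\dots\to(i,r)\to(i,2)$.
- The graph $G_5$ is $G_1$, except that for each $p\ge4$ the node $(i_p,p)$ has the parent set $(A_p)^1$.

Replace each remaining premise $\langle A,B\mid C\rangle$, and likewise the conclusion, by the disjoint triplet $\langle A^1,B^2\mid C^3\rangle$. Such a triplet is equivalent to a DAG. Indeed, order the nodes as $C^3$, $A^1$, $B^2$, the rest, and take all forward arcs except those from $A^1$ to $B^2$. This gives $G_6,\dots,G_{l+5}$ and $G_0$.

a) Given a counterexample to the rule, make all copies of each variable equal to it. In $G_1,\dots,G_5$ every node outside the complete part is then a function of its parents. So we obtain a counterexample for the networks.

Conversely, let σ-algebras $\mathcal X_{i,p}$ satisfy $G_1,\dots,G_{l+5}$. Put $\mathcal V_i=\mathcal X_{i,1}\wedge\mathcal X_{i,2}\wedge\mathcal X_{i,3}$. By $G_1,G_2,G_3$, any two of these three σ-algebras are independent given the third. By Fact A(i), any two of them intersect in $\mathcal V_i$. For $p\ge3$ the graph $G_4$ gives $\mathcal X_{i,1}\perp\mathcal X_{i,2}\mid\mathcal X_{i,p}$. Hence $\mathcal V_i\le\mathcal X_{i,p}$ for all $p$.

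Let $E\in\mathcal X_{i,p}$. By $G_1,G_2,G_3$, its conditional probability given all other nodes is measurable for at least two of the first three copies of $i$. So it equals $P(E\mid\mathcal V_i)$. Apply this to one node at a time, and then use a monotone class argument. For distinct $p,p',p''$ and events $E,E',E''$ determined by $A^p,B^{p'},C^{p''}$ we get
$$P(E\cap E'\cap E''\mid\mathcal V_N)=P(E\mid\mathcal V_A)\,P(E'\mid\mathcal V_B)\,P(E''\mid\mathcal V_C),$$
where a set in the subscript denotes a join. Since $\mathcal V_C\le\mathcal X_{C^{p''}}$, it follows that
$$P(E\cap E'\mid\mathcal X_{C^{p''}})=\mathbf E\big[P(E\mid\mathcal V_A)P(E'\mid\mathcal V_B)\mid\mathcal V_C\big].$$
Together with $\mathcal V_A\le\mathcal X_{A^p}$ and $\mathcal V_B\le\mathcal X_{B^{p'}}$, this gives
$$\mathcal X_{A^p}\perp\mathcal X_{B^{p'}}\mid\mathcal X_{C^{p''}}\iff\mathcal V_A\perp\mathcal V_B\mid\mathcal V_C .\tag{4.1}$$
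The graph $G_5$ gives $(i_p,p)\perp(i_p,2)\mid(A_p)^1$, so $\mathcal V_{i_p}\le\mathcal V_{A_p}$ by (4.1). Again by (4.1), the $\mathcal V_i$ satisfy the other premises, and they satisfy the conclusion iff $G_0$ holds.

b) Let a submodular function $h$ vanish on the statements of $G_1,\dots,G_{l+5}$. Adding a modular function does not change its values on disjoint triplets. We may therefore assume that $h(\emptyset)=0$ and that deleting one node from the full set does not change $h$. By submodularity, $h$ is then a polymatroid.

For $p\le3$, the graph $G_p$ now shows that adding any copy of $i$ to $\{(i,p)\}$ does not increase $h$. By $G_4$, adding $(i,1)$ to any copy of $i$ does not increase $h$ either. Hence the value of $h$ on a set depends only on its projection to $N$. The resulting polymatroid on $N$ satisfies all premises of the rule. So it satisfies the conclusion, and $h$ vanishes on the statements of $G_0$. ∎

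*Proof of Theorem 1.1* Appendix B shows that real variables suffice and that both problems are $\Pi^1_1$. By Lemmas 3.2 and 3.3, $\varrho_\nu$ is universally valid iff $\nu\notin H$. Lemma 4.1a turns $\varrho_\nu$ into $k$ premise networks and one conclusion, with $k$ independent of $\nu$. By Lemmas 3.4 and 4.1b, every implication so obtained is facial. The complement of $H$ is $\Pi^1_1$-complete, which proves (b). Replacing the premise networks by their input lists and $G_0$ by its triplet proves (a). ∎

*Proof of Consequence 1.1* Otherwise the facial rule just obtained from $\nu$ would be derivable exactly when $\nu\notin H$. Then $H$ would be hyperarithmetical. ∎

## APPENDIX A (proof of Assertion 3.1)

I. *Commuting involutions.* Write $Z_j=\varphi_j(Y,X_j)$ and $X_j=\psi_j(Y,Z_j)$ with Borel functions. The variable $Y$ is independent of each line not containing it. Let $\lambda$ be the law of $(X_1,X_2,X_3)$. By Fubini's theorem, almost every value $s$ of $Y$ has two properties:

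- The maps $\varphi_j(s,\cdot)$ and $\psi_j(s,\cdot)$ are mutually inverse isomorphisms, modulo null sets, between the laws of $X_j$ and $Z_j$.
- Applying $\varphi_j(s,\cdot)$ to any two coordinates carries $\lambda$ to the law of the corresponding line.

Call such values *good* and fix a good value $s_0$. For good $s$, the map $T_j^s=\psi_j(s_0,\varphi_j(s,\cdot))$ is an automorphism of the law of $X_j$. The triples
$$(T_1^s,T_2^s,1),\qquad(T_1^s,1,T_3^s),\qquad(1,T_2^s,T_3^s)$$
preserve $\lambda$.

Triples of automorphisms preserving $\lambda$ form a group. If $(T,1,1)$ belongs to it, then $T=1$, because $X_1$ is a function of $X_2,X_3$. The commutator of $(T_1^s,T_2^s,1)$ and $(T_1^{s'},1,T_3^{s'})$ has this form. So the maps $T_1^s$ commute. The product of the first two displayed triples with the inverse of the third is $((T_1^s)^2,1,1)$. So each $T_1^s$ is an involution.

II. *Characters.* Let $\mu$ be the law of $X_1$. The operators $U_sf=f\circ T_1^s$ on the real space $L^2(\mu)$ are commuting self-adjoint isometries. Put
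$$X^*=T_1^Y(X_1)=\psi_1(s_0,Z_1).$$
This variable generates $\mathcal Z$, has law $\mu$ and is independent of $X_1$. Also $Y=\eta(X_1,X^*)$ for a Borel function $\eta$.

For a bounded Borel function $\kappa$ put $A_\kappa=\mathbf E[\kappa(Y)U_Y]$. Then
$$\langle A_\kappa f,g\rangle=\iint\kappa(\eta(t,t'))\,f(t')\,g(t)\,d\mu(t)\,d\mu(t').$$
Thus the $A_\kappa$ are commuting self-adjoint Hilbert–Schmidt operators. As in the Peter–Weyl argument, they have a common orthonormal basis of eigenvectors. It is countable because $L^2(\mu)$ is separable.

For distinct basis vectors $f,g$ we have $\langle A_\kappa f,g\rangle=0$ for all $\kappa$. Hence $\langle U_sf,g\rangle=0$ for almost all $s$. It follows that $U_sf=\chi(s)f$ for almost all $s$, where $\chi(s)=\pm1$. In other words,
$$f(X^*)=\chi(Y)f(X_1)\quad\text{a.s.}\tag{A.1}$$
The variables $|f(X^*)|$ and $|f(X_1)|$ are equal and independent, so $|f|=1$.

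III. *Coordinates.* Consider the triples $(f,g,h)$ of $\pm1$-valued random variables that are measurable for $\mathcal X,\mathcal Y,\mathcal Z$ respectively and satisfy $fgh=1$. Under multiplication they form a vector space over $\mathbb F_2$. By pairwise independence, each of the three means is the product of the other two. Hence either all three variables are constant or all three means are zero.

Choose a basis $(f_i,g_i,h_i)_{i\in I}$ of a complement to the constant triples. Every nonempty finite product of the $f_i$ has mean zero, so the $f_i$ are independent uniform signs. The same holds for the $g_i$. Separability makes $I$ at most countable. Define $x,y\in\mathbb F_2^I$ by $(-1)^{x_i}=f_i$ and $(-1)^{y_i}=g_i$. They are uniform and independent.

By (A.1), $\sigma(x)$ carries a basis of $L^2(\mathcal X)$, so $\sigma(x)=\mathcal X$. Further, $\sigma(y)\le\mathcal Y$ and $\sigma(x+y)\le\mathcal Z$. Therefore
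$$\mathcal Y\le\mathcal{XZ}\le\sigma(y)\mathcal Z,\qquad\mathcal Z\le\mathcal{XY}\le\sigma(x+y)\mathcal Y .$$
Since $\mathcal Y\perp\mathcal Z$, Fact A(ii) gives $\mathcal Y=\sigma(y)$ and $\mathcal Z=\sigma(x+y)$. ∎

## APPENDIX B (the upper bound)

LEMMA B.1 If a generalized rule has a counterexample, it has one whose variables are sequences of bits, and hence one whose variables are real.

*Proof* Let $(\mathcal X_i)_{i\in N}$ be a counterexample. A function measurable for a join $\mathcal X_C$ is measurable for countably many events taken from the $\mathcal X_i$, $i\in C$.

Choose countable algebras of events $\mathfrak A_i^0\subseteq\mathcal X_i$ that capture in this way an event witnessing the failure of the conclusion. Given the $\mathfrak A_i^r$, enlarge them to countable algebras $\mathfrak A_i^{r+1}\subseteq\mathcal X_i$ with the following property. For every $C\subseteq N$ and every $E$ in the algebra generated by all $\mathfrak A_i^r$, the function $P(E\mid\mathcal X_C)$ is measurable for the $\mathfrak A_i^{r+1}$, $i\in C$.

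Let $\mathcal X'_i$ be generated by $\bigcup_r\mathfrak A_i^r$. Then $P(E\mid\mathcal X'_C)=P(E\mid\mathcal X_C)$ for all $C$ and all $E\in\mathcal X'_N$. So the premises and the failure of the conclusion persist. Each $\mathcal X'_i$ is generated by a sequence of bits, which can be read as a point of the Cantor set. ∎

LEMMA B.2 The set of universally valid rules is $\Pi^1_1$.

*Proof* A joint law of finitely many sequences of bits is the same as a consistent assignment of probabilities to cylinders. Such an assignment is coded by a set of integers, and being a code is an arithmetical property.

For a cylinder $E$ and $C\subseteq N$, let $p_r(E,C)$ be the mean square of the conditional probability of $E$ given the first $r$ bits of the variables in $C$. This is a finite expression in cylinder probabilities. By martingale convergence and the Pythagorean theorem, $A\perp B\mid C$ holds iff
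$$\lim_rp_r(E,B\cup C)=\lim_rp_r(E,C)$$
for every cylinder $E$ determined by the variables in $A$. So being the code of a counterexample to a given rule is arithmetical. By Lemma B.1, a rule is universally valid iff no such code exists. ∎

*Proof of Consequence 1.2* We use Kleene's theorem on restricted quantification: if a relation $R(\nu,c)$ is arithmetical, then the set of $\nu$ for which it holds with some hyperarithmetical $c$ is $\Pi^1_1$ [Sacks, 1990, Ch. III].

Suppose every invalid rule had a counterexample with a hyperarithmetical code. Then the invalid rules would form a $\Pi^1_1$ set, contrary to Theorem 1.1. Take an invalid rule without such a counterexample, and let $\mathbf M$ be the CI-structure of one of its real-valued counterexamples.

A real variable $\xi$ generates the same σ-algebra as the indicators of the events $\{\xi\le t\}$, $t\in\mathbb Q$. The cylinder probabilities of these indicators are arithmetical in the joint distribution function on rational arguments. So no measure with a hyperarithmetical distribution function induces $\mathbf M$. ∎

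## CONCLUSIONS

### Contribution

1. The complexity of CI implication for arbitrary probability measures is determined exactly: the problem is $\Pi^1_1$-complete. For finite-valued variables it lies in $\Pi^0_1$.

2. The whole difficulty is already present among facial consequences of a fixed number of Bayesian networks. For measures with finite multiinformation all these consequences are true. No effective side condition can select exactly those that remain true for all measures.

3. Finitely many statements of independence and dependence can be satisfiable and yet rule out every hyperarithmetical distribution.

### Tasks to be Solved

1. The constant $k$ was not optimized. Two networks suffice for undecidability in the discrete case [Li, 2024]. I do not know whether they suffice in Theorem 1.1.

2. The reduction needs infinite compact groups and singular joint distributions. It does not determine the complexity of CI implication for measures with a joint density, or for countably valued variables.
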